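# A Short Proof of the Regret Bound for Zeroth-Order Stochastic Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lattimore and György (2021) proved that $O(d^{4.5}\sqrt n\,\mathrm{polylog}(n))$ regret is achievable in stochastic bandit convex optimisation with $n$ rounds in dimension $d$. We give a short and elementary proof, which also lowers the exponent from $4.5$ to $2$. The algorithm stores one affine map, and the analysis consists of one potential function, one integration by parts and a scalar Chernoff bound.

**Keywords:** Bandits, zeroth-order convex optimisation, space dilation.

## 1. Introduction

Fix a convex body $\mathcal K\subset\mathbb R^d$ and an unknown convex function $f:\mathcal K\to[0,1]$. In rounds $t=1,\dots,n$ a learner selects $X_t\in\mathcal K$ and is told the value $f(X_t)+\xi_t$. Writing $\mathcal F_{t-1}=\sigma(X_1,\xi_1,\dots,X_{t-1},\xi_{t-1},X_t)$, the noise is only required to satisfy

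$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0\qquad\text{and}\qquad\mathbb E[\exp(\xi_t^2)\mid\mathcal F_{t-1}]\le2 .$$

Performance is measured by the regret $\mathfrak R_n=\mathbb E\big[\sum_{t=1}^n(f(X_t)-f_\star)\big]$, where $f_\star=\inf_{\mathcal K}f$. Let $D=\operatorname{diam}(\mathcal K)$ and $L=\log(2dnD)$. The purpose of this paper is to give a simple proof of the following theorem.

**Theorem 1** *If $\mathcal K$ contains a Euclidean ball of radius one, then some algorithm satisfies*

$$\mathfrak R_n\le3000\,d^2\sqrt n\,L^{3/2}.$$

This implies the main theorem of Lattimore and György (2021), which has the same hypotheses and the bound

$$\mathrm{const}\cdot d^{4.5}\sqrt n\,\log(nD)^{3/2}\max\big(1,\log(nD)^{1/2}/d\big).$$

Indeed, $D\ge2$, so $L\le2\log(nD)$ when $d\le n$. When $d>n$, the trivial bound $\mathfrak R_n\le n\le d\sqrt n$ suffices.

Our algorithm is different from theirs and takes a sampling radius $r$ as input. Theorem 1 is obtained from the next result by choosing $r$ as large as permitted. Smaller values are useful for computation.

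**Theorem 2** *Under the hypothesis of Theorem 1, Algorithm 1 with $0<r\le1/(64dL)$ satisfies $\mathfrak R_n\le44\,(d/r)\sqrt{nL}$.*

**Organisation** Sections 2 and 3 cover earlier work and a few textbook facts. We then introduce the potential (Section 4), the updates that decrease it (Section 5) and the algorithm (Section 6). Theorem 2 is proved in Section 7, and Section 8 gives efficient implementations.

## 2. Related work

We concentrate on the tools that existing proofs need and on the ideas we borrow. Lattimore (2024) surveys the field.

**Adversarial setting** Flaxman et al. (2005) estimate the gradient of a smoothed loss by sampling on a sphere and applying the divergence theorem. We use the same device with a quadratic vector field in place of a constant one. The first polynomial-time algorithm with $\tilde O(\mathrm{poly}(d)\sqrt n)$ regret is the kernel method of Bubeck et al. (2017). Bakhtiari et al. (2026) recently obtained $\tilde O(d^{1.5}\sqrt n)$ with an online Newton step. Like us, they use unbiased estimates and no optimistic surrogate. They solve a harder problem, and need a convex extension of the loss, a special position for $\mathcal K$, a focus region and restarts.

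**Stochastic setting** Agarwal et al. (2013) and Lattimore and György (2021) run the ellipsoid method and sample until a cut can be certified. In the latter paper most of the effort goes into showing that an optimistic Gaussian surrogate is large at a random point. We keep two of its ideas: sampling from a small concentric copy of the current ellipsoid, and bounding the volume by tracking a few nearly optimal points. Other cutting plane methods are given by Carpentier (2024) and Lattimore (2024, Chapter 9), with guarantees for the final point rather than the cumulative regret.

Closest to our argument are the Newton methods of Lattimore and György (2023), for unconstrained Lipschitz losses, and Fokkema et al. (2024), for the present setting. We follow them in changing the sampling distribution every round, using a log-determinant, and proving by induction that the minimiser stays in the current ellipsoid. They achieve $\tilde O(d^{1.5}\sqrt n)$, so Theorem 1 is not a new record in the dimension. The constrained analysis, however, involves a convex extension, a surrogate and its quadratic approximation, a Poincaré-type inequality, and concentration of the estimated precision matrix. None of these is needed here. For lower bounds see Rajaraman and Han (2026), and for recent progress on the sample complexity see Obozov et al. (2027).

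**Other methods** Rescaling space by rank-one maps goes back to the space dilation method of Shor (1970). Rank-one updates along sampled directions are also used in evolution strategies (Hansen and Ostermeier, 2001). Lee and Valiant (2016) obtain cuts for star-convex functions from derivatives with respect to both the location and the width of a sampling distribution, which is related in spirit to Lemma 4.

## 3. Preliminaries

**Notation** The closed Euclidean ball of radius $\rho$ about the origin is $B_\rho$, and $e_1,\dots,e_d$ is the standard basis. The determinant and trace of an affine map are those of its linear part. We write $\mathbb E_t$ for the expectation given rounds $1,\dots,t-1$, before $X_t$ is drawn. Throughout, $U$ is uniform on the unit sphere and $V$ is uniform on the open unit ball.

**Divergence theorem** The area of the unit sphere is $d$ times the volume of $B_1$. Hence, if $g$ is Lipschitz on a neighbourhood of $B_1$ and $F$ is a smooth vector field, the divergence theorem for $gF$ reads

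$$\mathbb E\big[g(U)\langle F(U),U\rangle\big]-\frac1d\,\mathbb E\big[g(V)\operatorname{div}F(V)\big]=\frac1d\,\mathbb E\big[\langle\nabla g(V),F(V)\rangle\big].\tag{1}$$

This applies to any convex $g$ whose domain contains $B_1$ in its interior. Such functions are locally Lipschitz and almost everywhere differentiable in the interior of their domain (Rockafellar, 1970, Theorems 10.4 and 25.5).

**Subgaussian noise** If $\mathbb E[\xi]=0$ and $\mathbb E[\exp(\xi^2)]\le2$, then

$$\mathbb E[\exp(\lambda\xi)]\le\exp(\lambda^2)\qquad\text{for all }\lambda\in\mathbb R.\tag{2}$$

For $|\lambda|\le1$ use $e^x\le x+e^{x^2}$ and Jensen's inequality. For $|\lambda|>1$ use $\lambda\xi\le\lambda^2/4+\xi^2$.

**Coordinates and constants** The regret is unaffected by a change of coordinates. After translating and scaling by $1/(2D)$, with $D$ still denoting the original diameter, we may assume that

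$$B_{1/(2D)}\subset\mathcal K\subset B_{1/2}.$$

Note that $e^L\ge4dn$, and in particular $L>1$. We fix

$$\alpha=\frac1{64dL},\qquad\eta=\frac1{100\sqrt{nL}},\qquad0<r\le\alpha .$$

## 4. Outline and potential

The learner keeps an affine map $W$, which represents the ellipsoid $W^{-1}(B_1)$, and samples from the smaller ellipsoid $W^{-1}(B_r)$. We would like the ellipsoid to shrink without losing the nearly optimal points $y$. Both aims are captured by the potential

$$\Phi(W,y)=\tfrac12\|W(y)\|^2-4\alpha\log\det W .$$

Every update replaces $W$ by $(\mathrm{id}+\theta G)\circ W$, where $\theta$ is a small scalar and $G$ is affine. To first order, this changes the potential by $\theta\,\psi_G(W(y))$, where

$$\psi_G(v)=\langle v,G(v)\rangle-4\alpha\operatorname{tr}G .$$

We will arrange for the potential to fall, on average, in proportion to the regret. It cannot fall far at all the nearly optimal points, because an ellipsoid containing them cannot have tiny volume.

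Call an affine map $G$ a *direction* if $G(B_1)\subset B_4$, $|\operatorname{tr}G|\le1$, and its linear part is symmetric with Frobenius norm at most one. Every direction satisfies $|\psi_G|\le5$ on $B_1$.

**Lemma 3** *Let $G$ be a direction, $|\theta|\le1/2$, $\det W>0$ and $v=W(y)\in B_1$. Then $W'=(\mathrm{id}+\theta G)\circ W$ has positive determinant and*

$$\Phi(W',y)\le\Phi(W,y)+\theta\,\psi_G(v)+9\theta^2 .$$

**Proof** Expanding the square gives $\frac12\|v+\theta G(v)\|^2\le\frac12\|v\|^2+\theta\langle v,G(v)\rangle+8\theta^2$. The eigenvalues of the linear part of $\theta G$ lie in $[-1/2,1/2]$, where $\log(1+x)\ge x-x^2$. Hence $\det(\mathrm{id}+\theta G)>0$ and $\log\det(\mathrm{id}+\theta G)\ge\theta\operatorname{tr}G-\theta^2$. Combine the two bounds using $4\alpha\le1$. ∎

## 5. Update directions

**Sampling** Work in the coordinates given by $W$, and suppose the minimiser $v$ lies in $B_1$. The gradient $g$ of the loss at a point $rz\in B_r$ satisfies $\langle g,v-rz\rangle\le0$, and so

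$$(3+\langle z,v\rangle)\,\langle g,v-rz\rangle\le0 .$$

The left-hand side is a quadratic in $v$ whose constant term is $-3r$ times the trace of its quadratic part. This is the form of $\psi_G$, with $3r$ in place of $4\alpha$. It is also linear in $g$, so averaging over $z$ and applying Eq. (1) turns the unknown gradients into function values. This calculation suggests the maps

$$G_z(v)=\begin{cases}(\langle z,v\rangle+3-r)\,z&\text{if }\|z\|=1,\\[3pt] \big((d+1)rz-v\big)/d&\text{if }\|z\|<1 .\end{cases}$$

Their linear parts are $zz^\top$ and $-I/d$, with traces $1$ and $-1$, and both are directions. Let $\mu$ be the equal mixture of the laws of $U$ and $V$.

**Lemma 4** *Let $h$ be a bounded convex function on a convex set $C$ whose interior contains $B_r$, and let $h_\star=\inf_Ch$. Suppose that $v\in C\cap B_1$ and $h(v)\le h_\star+\epsilon$. Then, for $Z\sim\mu$,*

$$\mathbb E\big[h(rZ)\,\psi_{G_Z}(v)\big]\le\frac rd\Big(2\epsilon-\mathbb E\big[h(rZ)-h_\star\big]\Big).$$

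**Proof** Let $F(z)=(3+\langle z,v\rangle)(v-rz)$ and abbreviate $s=\langle z,v\rangle$. Then

$$\operatorname{div}F(z)=\|v\|^2-(d+1)rs-3rd,$$

and $\langle F(z),z\rangle=s(s+3-r)-3r$ when $\|z\|=1$. With $\kappa=4\alpha-3r$, the definition of $G_z$ therefore gives

$$\psi_{G_z}(v)=\begin{cases}\langle F(z),z\rangle-\kappa&\text{if }\|z\|=1,\\[3pt]-\frac1d\operatorname{div}F(z)+\kappa&\text{if }\|z\|<1 .\end{cases}$$

Put $a=\mathbb E[h(rU)]-h_\star$ and $b=\mathbb E[h(rV)]-h_\star$. By Eq. (1) with $g(z)=h(rz)$,

$$2\,\mathbb E\big[h(rZ)\,\psi_{G_Z}(v)\big]=\frac rd\,\mathbb E\big[\langle\nabla h(rV),F(V)\rangle\big]-\kappa(a-b).\tag{3}$$

Since $h$ is convex and $2\le3+s\le4$, for almost every $z\in B_1$,

$$\langle\nabla h(rz),F(z)\rangle\le(3+s)\big(h(v)-h(rz)\big)\le4\epsilon-2\big(h(rz)-h_\star\big).$$

Moreover, $a\ge b$, because $\rho\mapsto\mathbb E[h(\rho rU)]$ is even and convex on $[-1,1]$ and hence largest at $\rho=1$. As $\kappa\ge r/d$, the right-hand side of Eq. (3) is at most

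$$\frac rd(4\epsilon-2b)-\frac rd(a-b)=\frac rd(4\epsilon-a-b).$$

The claim follows because $a+b=2\,\mathbb E[h(rZ)-h_\star]$. ∎

**Cutting** Sampling is only safe when $B_r$ lies inside $W(\mathcal K)$. Otherwise the constraint itself supplies an update. For a unit vector $u$, define the direction $H_u(v)=(\langle u,v\rangle+1)u$. If $v\in B_1$ and $s=\langle u,v\rangle\le\alpha$, then $0\le s+1\le2$, and so

$$\psi_{H_u}(v)=s(s+1)-4\alpha\le-2\alpha.\tag{4}$$

## 6. Algorithm

For any affine map $W$, at least one of the following holds.

**(S)** The ball $B_r$ is contained in the interior of $W(\mathcal K)$. In particular, $W$ is invertible.

**(C)** There is a unit vector $u$ with $\langle u,w\rangle\le\alpha$ for all $w\in W(\mathcal K)$.

Indeed, if some $p\in B_r$ is not interior to the convex set $W(\mathcal K)$, then separation gives a unit vector $u$ with $\langle u,w\rangle\le\langle u,p\rangle\le r\le\alpha$ on $W(\mathcal K)$. The algorithm may select a valid case, and the vector $u$, by any fixed measurable rule.

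> **input:** $r\in(0,\alpha]$
>
> let $W_1=\mathrm{id}$
>
> **for** $t=1,\dots,n$, select a case that holds for $W_t$:
>
> - **case (S):** sample $Z_t\sim\mu$, play $X_t=W_t^{-1}(rZ_t)$, observe $Y_t=f(X_t)+\xi_t$ and set $G_t=G_{Z_t}$
> - **case (C):** play $X_t=0$, ignore the observation, and set $Y_t=1$ and $G_t=H_u$
> - **in both cases:** update $W_{t+1}=(\mathrm{id}+\eta Y_tG_t)\circ W_t$

**Algorithm 1**

All actions lie in $\mathcal K$. The map $W_t$ is determined by the first $t-1$ rounds. In case (S) we have $Z_t=W_t(X_t)/r$, so in both cases $G_t$ is $\mathcal F_{t-1}$-measurable.

## 7. Proof of Theorem 2

We define a good event, run an induction on it, and then take expectations. Let $\Delta_t=\mathbb E_t[f(X_t)]-f_\star\in[0,1]$. Choose $x_\star\in\mathcal K$ with $f(x_\star)\le f_\star+1/n$, and let $\mathcal T$ consist of the $2d$ points

$$y_i^\pm=\Big(1-\frac1n\Big)x_\star\pm\frac1n\cdot\frac{e_i}{2D},\qquad i=1,\dots,d .$$

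By convexity, each $y\in\mathcal T$ lies in $\mathcal K$ and has $f(y)\le f_\star+2/n$. For $y\in\mathcal T$ define

$$Q_t(y)=\psi_{G_t}(W_t(y))\,\mathbf 1\big(\|W_t(y)\|\le1\big),$$

which is $\mathcal F_{t-1}$-measurable and lies in $[-5,5]$. Whenever $\|W_t(y)\|\le1$,

$$\mathbb E_t[Y_tQ_t(y)]\le\frac rd\Big(\frac4n-\Delta_t\Big).\tag{5}$$

In case (S) this is Lemma 4 with $h=f\circ W_t^{-1}$ and $\epsilon=2/n$, since $\mathbb E_t[\xi_tQ_t(y)]=0$. In case (C) it follows from Eq. (4), since $r\Delta_t/d\le\alpha$.

**Step 1: Good event** Let $N_t(y)=Y_tQ_t(y)-\mathbb E_t[Y_tQ_t(y)]$, which vanishes in case (C). In case (S) it is the sum of $\xi_tQ_t(y)$ and the centred version of $f(X_t)Q_t(y)\in[-5,5]$. Apply Eq. (2) to the first term conditionally on $\mathcal F_{t-1}$, and then Hoeffding's lemma to the second. This gives

$$\mathbb E_t[\exp(\lambda N_t(y))]\le\exp\big(25\lambda^2+25\lambda^2/2\big)\qquad\text{for all }\lambda\in\mathbb R .$$

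By the Chernoff bound, $\mathbb P\big(\sum_{k\le t}N_k(y)>x\big)\le\exp(-x^2/(150n))$ for $t\le n$ and $x>0$. By Markov's inequality, $\mathbb P(\xi_t^2>2L)\le2e^{-2L}$. Let $\mathcal E$ be the event that, for all $t\le n$ and $y\in\mathcal T$,

$$\sum_{k\le t}N_k(y)\le18\sqrt{nL}\qquad\text{and}\qquad\xi_t^2\le2L .$$

A union bound gives $\mathbb P(\mathcal E^c)\le(2d+2)ne^{-2L}\le1/n$. On $\mathcal E$ we have $Y_t^2\le2+4L\le6L$, and hence $(\eta Y_t)^2\le0.0006/n$.

**Step 2: Induction** Assume that $\mathcal E$ holds and let $m_t=\max_{y\in\mathcal T}\|W_t(y)\|$. We show that $\det W_t>0$ and $m_t\le1$ for every $t\le n+1$. This is true for $t=1$. Suppose that it holds up to some index $t\le n$.

Lemma 3 then applies in rounds $1,\dots,t$, so $\det W_{t+1}>0$. Summing its conclusion and using Eq. (5), every $y\in\mathcal T$ satisfies

$$\begin{aligned}
\Phi(W_{t+1},y)&\le\Phi(W_1,y)+\eta\sum_{k\le t}\mathbb E_k[Y_kQ_k(y)]+\eta\sum_{k\le t}N_k(y)+9\sum_{k\le t}(\eta Y_k)^2\\
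&\le\frac18+\frac{\eta r}d\Big(4-\sum_{k\le t}\Delta_k\Big)+0.18+0.0054\\
&\le\frac38-\frac{\eta r}d\sum_{k\le t}\Delta_k,
\end{aligned}\tag{6}$$

where we used $\mathcal K\subset B_{1/2}$ and $\eta r\le1/6400$.

For a lower bound, write $m=m_{t+1}$. The $i$th column of the linear part of $W_{t+1}$ equals $nD\big(W_{t+1}(y_i^+)-W_{t+1}(y_i^-)\big)$, and so has norm at most $2nDm\le e^Lm$. A determinant is at most the product of the column norms, so

$$\log\det W_{t+1}\le d(L+\log m)\le dL(1+m^2).$$

Since $4\alpha dL=1/16$,

$$\max_{y\in\mathcal T}\Phi(W_{t+1},y)\ge\frac{m^2}2-\frac{1+m^2}{16}.$$

Comparing this with Eq. (6) gives

$$\frac7{16}\,m_{t+1}^2+\frac{\eta r}d\sum_{k\le t}\Delta_k\le\frac7{16}.\tag{7}$$

Because every $\Delta_k$ is non-negative, $m_{t+1}\le1$, which completes the induction.

**Step 3: Combining** Eq. (7) with $t=n$ bounds $\sum_{t\le n}\Delta_t$ on $\mathcal E$, and this sum never exceeds $n$. Using $d/r\ge64$,

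$$\mathfrak R_n=\mathbb E\Big[\sum_{t=1}^n\Delta_t\Big]\le n\,\mathbb P(\mathcal E^c)+\frac{7d}{16\eta r}\le1+43.75\,\frac dr\sqrt{nL}\le44\,\frac dr\sqrt{nL}.\qquad∎$$

## 8. Computation

The linear part of each update is a multiple of the identity or a rank-one perturbation of the identity. Hence $W_t$ and its inverse can be maintained with $O(d^2)$ arithmetic operations per round. If $|\eta Y_t|>1/2$ ever occurs, then $\mathcal E$ has failed, and an implementation may play $0$ from then on without affecting the bound. It remains to choose between (S) and (C).

**Polytopes** Suppose that $\mathcal K$ is given by $p$ linear inequalities. Rewrite them as $W_t(\mathcal K)=\{w:\langle u_j,w\rangle\le c_j\text{ for all }j\le p\}$ with unit vectors $u_j$, which takes $O(pd^2)$ operations. If every $c_j$ exceeds $\alpha$, then (S) holds with $r=\alpha$. Otherwise some $u_j$ witnesses (C). The bound of Theorem 1 is therefore achieved efficiently.

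**Separation oracle** Take $r=\alpha/(2\sqrt d)$ and call the oracle at the $2d$ points $W_t^{-1}(\pm\alpha e_i)$. This is the usual test from the shallow cut ellipsoid method (Grötschel et al., 2012). If all the points lie in $\mathcal K$, then $W_t(\mathcal K)\supset B_{\alpha/\sqrt d}$ and (S) holds. Otherwise the separating hyperplane, transformed by $W_t$, witnesses (C). Theorem 2 then gives $\mathfrak R_n\le6000\,d^{2.5}\sqrt n\,L^{3/2}$, which still implies the bound of Lattimore and György (2021).

## 9. Discussion

**Why the proof is short** A cutting plane method has to certify each cut before making it. Here an update only has to be correct on average, so the inequality defining convexity can be integrated directly. Sampling from a bounded set makes Eq. (3) exact and removes the need to extend the loss. The estimation error enters only through $2d$ scalar martingales, so no gradient or Hessian has to be estimated accurately.

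**Limitations** The bound is a factor of $\sqrt d$ above that of Fokkema et al. (2024), ignoring logarithms. The proof also relies on the same points being nearly optimal in every round, so it does not cover adversarial losses. It would be interesting to know whether either gap can be closed by an equally short argument.
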